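\documentclass[aps,preprint,nobibnotes]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\head}[1]{\medskip\noindent\underline{#1:}\ }
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{A Kinetic Reduction for Randomly Coupled Oscillators\\
with Extensively Many Critical Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \textit{center manifold} simplifies a network only when few of its modes are
critical. Some models of neural activity instead place a positive fraction of
all modes near the imaginary axis. In this paper we give a reduction that stays
valid in that situation. We take $N$ oscillators with a smooth dissipative
nonlinearity, coupled by a normal matrix with Haar distributed eigenvectors. The
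critical eigenvalues have real parts of order $\eps^2$ and a regular limiting
density, of any mass between zero and one. The other eigenvalues are uniformly
damped. The initial state has size $\eps$ and is statistically stationary for the
linear flow. We prove that, as $N\to\infty$ and then $\eps\to0$, the units are
Gaussian and their power spectrum obeys a closed three-wave kinetic equation on
the time scale $\eps^{-2}$, for as long as that equation has a solution. Its
collision term comes from the quadratic nonlinearity, which Gaussian
coarse-graining removes. We then study the equation for antisymmetric Gaussian
coupling, with cubic damping and a gain that peaks at the center of the spectrum.
Without a quadratic term, a broad spectrum collapses onto a single frequency.
With a weak quadratic term, however small, it never converges to a line spectrum,
and there is a stationary spectrum with a continuous part.
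\end{abstract}

\maketitle

\section{Introduction}

The aim of \textit{dimensionality reduction} is to replace a large system by a
small set of variables that obey equations of their own. Near a nonhyperbolic
equilibrium, the center manifold theorem does this \cite{Carr}. The damped modes
become functions of the \textit{critical modes}, those with eigenvalues on the
imaginary axis, and only the critical modes need to be followed.

Moirogiannis, Piro and Magnasco \cite{MPM}, and then Moirogiannis, Hayton and
Magnasco \cite{MHM}, turned this into a statistical technique for randomly
coupled oscillators. They look for a reduction operator $\Phi$, which produces
the macroscopic equation, and a lift operator $\Psi$, which recovers the
statistics of the units. For a normal connectivity matrix with one real critical
eigenvalue or one complex pair, they find that $\Phi$ removes the even
nonlinearities. These act only through the damped modes, by correcting the odd
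terms, although the correction can make a Hopf bifurcation subcritical
\cite{MHM,HM}.

Part of the motivation for this program concerns many more than two critical
modes. Anti-Hebbian plasticity pushes the whole spectrum of a network towards the
imaginary axis \cite{MPC}, and models fitted to electrocorticographic recordings
in the awake state have many nearly critical modes \cite{Solovey}. When a
positive fraction of the modes is critical, the dimension of the center manifold
is proportional to the number $N$ of units. When all are critical, the center
manifold is the whole phase space. Is there still a closed macroscopic equation,
and are the even nonlinearities still absent from it?

We answer both questions for normal connectivity with Haar distributed
eigenvectors, under the assumptions of Sec.~\ref{sec:def}. The macroscopic
variable is the \textit{power spectrum}. Theorem 1 shows that it obeys a kinetic
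equation in the limit of large $N$ followed by small amplitude. A single formula
covers finitely many rotating waves, a critical band coupled to damped modes, and
a fully critical network. Whenever the critical modes have positive density, the
quadratic nonlinearity produces a collision term of the same order as the cubic
damping. For antisymmetric Gaussian coupling we show that a strong quadratic term
makes the equation blow up (Proposition 8), and that an arbitrarily weak one
prevents broad spectra from converging to a periodic or quasiperiodic state
(Theorem 9).

Kinetic equations for weakly interacting waves are classical \cite{ZLF}. For the
cubic Schr\"odinger equation they were justified at equilibrium by Lukkarinen and
Spohn \cite{LS}, who take the limits in the same order as we do. Deng and Hani
\cite{DH} treated states out of equilibrium, over the whole lifespan of the
kinetic solution. There are also results with stochastic forcing, for three-wave
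\cite{ST} and damped-driven \cite{GH} systems, and formal large-$N$ derivations
for random coupling models \cite{Kraichnan,RS}. The closest rigorous work is that
of Dubach, Germain and Harrop-Griffiths \cite{DGH}. They treat a cubic
Hamiltonian system whose linear part is a GUE matrix, and obtain the first
collision term of a four-wave equation on times much shorter than the kinetic
time. Their nonlinearity is a power of $N$, a regime that we do not treat. Our
network is not Hamiltonian, has no external noise, and may contain damped modes.
Its spectrum may have atoms, and we reach every time before blow-up.

Our proof uses no diagrammatic expansion of the nonlinear solution. We first
replace the network by an effective unit, as in dynamical mean-field theory
\cite{SCS}. The form that we use is that of orthogonal message passing
\cite{MaPing,RSF,Takeuchi}, justified by Bolthausen's conditioning method
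\cite{Bolthausen}. It is related to the coherent potential approximation
\cite{Soven} and to linear equivalence for recurrent networks \cite{Clark}. The
main work is to control this unit for times that diverge as the amplitude
vanishes, and to show that rare units of large amplitude do not disturb the rest.

The paper is organized as follows. We define the network, explain why Gaussian
coarse-graining fails, and state the reduction.
Sections~\ref{sec:unit}--\ref{sec:cut} prove it, and Sec.~\ref{sec:gauss} applies
it to antisymmetric Gaussian coupling.

\section{Definitions}\label{sec:def}

We study the network of \cite{MHM},
\begin{equation}\label{net}
\dot x=y+f(x)+Mx,\qquad \dot y=-x,\qquad x,y\in\R^N,
\end{equation}
where $f$ acts on each coordinate. Inner products, norms and traces on $\R^N$ are
normalized, so that $\|x\|^2=N^{-1}\sum_i x_i^2$ and $\tr I=1$.

\head{Assumption A (units)} $f\in C^4(\R)$, $f(x)=c_2x^2+c_3x^3+O(x^4)$ at the
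origin, and $\sup_x\sign(x)f(x)<\infty$.

\smallskip
This includes $f(x)=c_2x^2-x^3$, and it makes the solutions of \eqref{net} global
in forward time.

\head{Assumption B (connectivity)} $M=O\big(\Lambda+\eps^2\gamma(\Lambda)\big)O\T$,
where $O$ is a Haar orthogonal matrix and $\Lambda$ is a deterministic real
normal matrix, independent of $\eps$. Each eigenvalue of $\Lambda$ is either
\textit{critical}, equal to $i\lambda$ with $|\lambda|\le\lambda_*$, or
\textit{stable}, lying in a fixed compact subset of the open left half-plane. The
gain $\gamma$ is a real even $C^2$ function of $\lambda$ on the critical
eigenvalues, and zero on the stable ones. As $N\to\infty$, the eigenvalue
distribution converges weakly to $\nu=\rho(\lambda)d\lambda+\nu_s$, where $\nu_s$
is the stable part. The density $\rho$ is absolutely continuous on $\R$, and
\begin{equation}\label{reg}
\|\rho'(\cdot+h)-\rho'\|_{L^1}\le C|h|^\alpha\quad\text{for some }0<\alpha<1 .
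\end{equation}

The fraction $\int\rho$ of critical modes may be anywhere in $[0,1]$. The
semicircle density satisfies \eqref{reg} with $\alpha=1/2$.

An eigenvalue $z$ of $\Lambda$ gives the linear block
$L_z=\left(\begin{smallmatrix}z&1\\-1&0\end{smallmatrix}\right)$. If $z$ is stable
then $\|e^{tL_z}\|\le Ce^{-ct}$. If $z=i\lambda$ then $L_z$ is skew-Hermitian.
Its eigenvalues are $i\omega_\pm$, with orthogonal eigenprojections $P_\pm$,
where
\[
\omega_\pm=\frac{\lambda\pm\sqrt{\lambda^2+4}}2,\qquad
(P_\pm)_{11}=\frac{d\omega_\pm}{d\lambda}=w(\omega_\pm),\qquad
w(\omega)=\frac{\omega^2}{1+\omega^2}.
\]
Both branches solve $\lambda=\lambda(\omega):=\omega-1/\omega$. All frequencies
lie in the compact set $\Omega=\{|\lambda(\omega)|\le\lambda_*\}$, which omits
$0$. On $\Omega$ we write $\gamma$ for $\gamma(\lambda(\omega))$. The eigenvalue
distribution will enter through two even continuous functions,
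\begin{equation}\label{pq}
p(\omega)=\rho(\lambda(\omega)),\qquad
q(\omega)=\frac1\pi\Real\int\frac{\nu_s(dz)}{i\lambda(\omega)-z},\qquad p(0)=q(0)=0.
\end{equation}

\head{Assumption C (initial state)} $(x,y)(0)=\eps(Oa,Ob)$, where $a,b\in\R^N$
are deterministic, independent of $\eps$, and lie in the span of the critical
eigenvectors of $\Lambda$. In a unitary eigenbasis, write the solution of
$\dot a=b+\Lambda a$, $\dot b=-a$ as
$a_j(t)=\sum_\pm a_j^\pm e^{i\omega_\pm(\lambda_j)t}$. We require the weak limits
\begin{equation}\label{init}
\frac1N\sum_{j,\pm}|a_j^\pm|^2\delta_{\omega_\pm(\lambda_j)}\to n_0,\qquad
\frac1N\sum_j a_j^+\overline{a_j^-}\,\delta_{\lambda_j}\to0,
\end{equation}
where $n_0$ is a finite measure on $\Omega$, necessarily even.

\smallskip
The second limit says that the covariance of the linear solution is stationary.
It holds if at most one branch is excited for each $j$. It fails for the
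oscillation of a single real critical mode, whose two branches are coherent.

\section{Naive Approach and Its Failure}

This section is only motivation. The coarse-graining of \cite{MPM,MHM} keeps the
part of $f(x)$ that is correlated with the Gaussian field $x$. If $x$ has
variance $\eps^2m$, it replaces $x^3$ by $3\eps^2mx$ and $x^2$ by zero. The
discarded term is a force of size $\eps^2$, spread over all the modes. Damped
modes respond with an amplitude of that same size. A continuum of undamped modes,
however, absorbs energy from it at a rate of order $\eps^4$. After a time
$\eps^{-2}$, which is the time that the cubic term needs to act, the absorbed
energy is comparable to that of the whole network.

\section{The Reduced Equation}

For an even positive measure $n$ on $\Omega$, put $m=n(\Omega)$ and
$\hat n(t)=\int e^{i\omega t}dn$. Let $\beta=2\pi c_2^2$. The reduced equation is
\begin{equation}\label{kin}
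\partial_\tau n=\Phi[f](n):=2w\Big\{\big[\gamma+3c_3m+2\beta\,(p+q)*n\big]\,n
+\beta\,p\,(n*n)\Big\}.
\end{equation}
Its right side is weakly continuous, and locally Lipschitz in total variation. It
therefore has a unique solution $n_\tau$ starting from $n_0$, positive and even,
on a maximal interval $[0,\tau_*)$. If $\tau_*<\infty$ then $m\to\infty$ at
$\tau_*$. The lift $\Psi[n]$ is the centered stationary Gaussian process with
covariance $\hat n(t-s)$.

\head{Theorem 1} Suppose that Assumptions A--C hold. Fix $T<\tau_*$ and
$s_1,\dots,s_k\ge0$. Let $d_{N,\eps}(t)$ be the quadratic Wasserstein distance
between
\[
\frac1N\sum_{i=1}^N\delta_{\eps^{-1}(x_i(t+s_1),\dots,x_i(t+s_k))}
\]
and the law of $\Psi[n_{\eps^2t}]$ at the times $s_1,\dots,s_k$. Then for every
$\theta>0$,
\[
\lim_{\eps\to0}\limsup_{N\to\infty}
\mathbb P\Big(\sup_{0\le t\le T/\eps^2}d_{N,\eps}(t)>\theta\Big)=0 .
\]

\smallskip
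With finitely many critical eigenvalues we have $p=0$, and the last term of
\eqref{kin} disappears. A sum of rotating waves
$n=\sum_jI_j(\delta_{\omega_j}+\delta_{-\omega_j})$ then obeys
\[
\dot I_j=2w(\omega_j)I_j\Big(\gamma(\lambda(\omega_j))+\sum_l\big[6c_3
+2\beta q(\omega_j-\omega_l)+2\beta q(\omega_j+\omega_l)\big]I_l\Big).
\]
The terms in $q$ are the correction through the damped modes described in
\cite{MHM}. For $\nu_s=\delta_{-d}$ we have $\pi q(2)=4d/(4d^2+9)$, which is the
dependence on $d$ found there. The last term of \eqref{kin} is different in kind,
because it creates power at frequencies that had none.

In the proof, constants may depend on $T$ and on the data in Assumptions A--C,
but not on $N$ or $\eps$. By enlarging $T$ slightly, we may suppose that all the
times $t+s_j$ are below $T/\eps^2$.

\section{Linear Response of a Single Unit}\label{sec:unit}

For a smooth real function $\psi$, let $\Pi^\psi=\sum_\pm\psi(\omega_\pm)P_\pm$ on
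critical eigenvalues and $\Pi^\psi=0$ on stable ones. For $t\ge0$ define
\[
R_0(t)=\int(e^{tL_z})_{11}\,d\nu,\qquad
R_0^\psi(t)=\int(\Pi^\psi e^{tL_z})_{11}\,d\nu=\int\psi\,p\,e^{i\omega t}d\omega .
\]
A single unit forgets a kick even when no mode is damped:

\head{Lemma 2} If $\chi\in C^2$, $t_\pm\ge0$ and $t=t_++t_-$, then
\begin{equation}\label{disp}
\Big|\int\rho\,\chi\,e^{i(\omega_+t_++\omega_-t_-)}d\lambda\Big|
\le C\|\chi\|_{C^2}(1+t)^{-1-\alpha}.
\end{equation}
In particular $R_0$ and $R_0^\psi$ are $O((1+t)^{-1-\alpha})$, and
\begin{equation}\label{FT}
\int_0^\infty R_0(t)\cos\omega t\,dt=\pi(p+q)(\omega),\qquad
\Real\int_0^\infty R_0^\psi(t)e^{-i\omega t}dt=\pi(\psi p)(\omega).
\end{equation}

\head{Proof} Let $t\ge1$. The phase is $t$ times a convex combination of
$\omega_+$ and $\omega_-$. This combination has bounded derivatives, and its
first derivative is at least $\min_\Omega w>0$. One integration by parts gains
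$t^{-1}$ and leaves terms in $\rho$ and in $\rho'$ with $C^1$ coefficients. In
the former we integrate by parts again. In the latter we replace $\rho'$ by its
mollification at scale $1/t$. By \eqref{reg}, this costs $O(t^{-\alpha})$ in
$L^1$, and the derivative of the mollification has $L^1$ norm $O(t^{1-\alpha})$.
A second integration by parts gives \eqref{disp}. Formula \eqref{FT} is Fourier
inversion for the critical part. For the stable part, the Laplace transform of
$(e^{tL_z})_{11}$ is $1/(s+s^{-1}-z)$. $\blacksquare$

\section{The Limit of Infinitely Many Units}

Put $r_*=1+\int_0^\infty\sup_{s\ge t}|R_0(s)|\,dt$. Since $f(0)=f'(0)=0$, there
are $K\in(0,1)$ and a compactly supported $\tilde f\in C^4$ with
\[
\tilde f=f\ \text{ on }[-K,K],\qquad \sup|\tilde f'|\le1/(4r_*).
\]
Let $(\tilde x,\tilde y)$ solve \eqref{net} with $\tilde f$ in place of $f$. We
remove this cutoff in Sec.~\ref{sec:cut}.

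Set $f_\eps(u)=\tilde f(\eps u)/\eps$, $\mathbf e=(1,0)\T$ and
$\eta=\exp(-\eps^{-3})$. Until Sec.~\ref{sec:cut}, all times lie on the grid
$\eta\mathbb N$. We discretize $(\tilde x,\tilde y)/\eps$ by
\begin{equation}\label{euler}
\mathbf u^N_{t+\eta}=e^{\eta L}\Big(\mathbf u^N_t
+\eta\,\mathbf e\,\big[\eps^2\gamma u^N_t+f_\eps(u^N_t)\big]\Big).
\end{equation}
Here $u^N$ is the first block of $\mathbf u^N$, and $L_z$ and $\gamma$ are
evaluated at $z=O\Lambda O\T$. The vector field is Lipschitz uniformly in $N$. By
Gronwall's inequality, the error up to time $T/\eps^2$ is at most
$\eta e^{C/\eps^2}\le\sqrt\eta$.

A \textit{kernel} is a lower triangular matrix $A=(A_{ts})$ indexed by time. Its
majorant is $r\mapsto\sup_t|A_{t,t-r}|$, and $\|A\|_*$ is the sum of the
majorant. Given a real kernel $\Sigma$, consider the linear equation
\begin{equation}\label{mode}
W_{t+\eta}=e^{\eta L_z}\Big(W_t
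+\eta\,\mathbf e\,\big[\eps^2\gamma U_t+(\Sigma U)_t+\zeta_t\big]\Big),
\qquad U_t=(W_t)_1 .
\end{equation}
Write its response to $\zeta$ as $\sum_{s<t}\mathcal W_{ts}(z)\zeta_s$, and put
\[
\mathcal G_{ts}=(\mathcal W_{ts})_1,\qquad R_{ts}=\int\mathcal G_{ts}\,d\nu,\qquad
R^\psi_{ts}=\int(\Pi^\psi\mathcal W_{ts})_1\,d\nu .
\]
We solve \eqref{mode} in $\mathcal H^2$, where
$\mathcal H=L^2(n_0)\oplus L^2(\nu;L^2(\mathbb P))$. In the first summand,
$z=i\lambda(\omega)$, $W_0=(1,i/\omega)$, and there is no forcing. In the second,
$W_0=0$, and $\zeta_t$ is a real random variable, viewed as a constant function
of $z$. Note that $e^{tL_z}W_0=e^{i\omega t}W_0$, and that $(R\zeta)_t$ is the
orthogonal projection of $U_t$ onto the constant functions of the second summand.

The \textit{effective unit} is built from a centered Gaussian process $\xi$ by
\begin{equation}\label{unit}
\begin{gathered}
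\E\,\xi_t\xi_s=\langle U_t-(R\zeta)_t,\,U_s-(R\zeta)_s\rangle,\qquad
u=\xi+R\zeta,\\
\Sigma_{ts}=\E\,\frac{\partial f_\eps(u_t)}{\partial\xi_s},\qquad
\zeta=f_\eps(u)-\Sigma u .
\end{gathered}
\end{equation}
This is an explicit recursion. The objects at times before $t$ determine $W_t$
and row $t$ of $R$. The four formulas then give, in order, $\xi_t$, $u_t$, row $t$
of $\Sigma$, and $\zeta_t$. The covariances and $R$ are real by the symmetry
$z\mapsto\bar z$. Both $u_t$ and $\zeta_t$ are Lipschitz $C^1$ functions of
$(\xi_s)_{s\le t}$. By induction, $\E\,\partial u_t/\partial\xi_s=\delta_{ts}$ and
$\E\,\partial\zeta_t/\partial\xi_s=0$. Gaussian integration by parts then gives
\begin{equation}\label{orth}
\E\,\zeta_t\xi_s=0\ \text{ for all }t,s,\qquad
Q_{ts}:=\E\,u_tu_s=\langle U_t,U_s\rangle .
\end{equation}

\head{Lemma 3} For fixed $\eps$, the empirical law over the units of
$(u^N_t)_{t\le T/\eps^2}$ converges to the law of $u$, in probability, in
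quadratic Wasserstein distance.

\head{Proof} Put $\zeta^N=f_\eps(u^N)-\Sigma u^N$ and $\xi^N=u^N-R\zeta^N$. At
each unit, $u^N$ and $\zeta^N$ are the same functions of $\xi^N$ as $u$ and
$\zeta$ are of $\xi$. Equation \eqref{euler} takes the form \eqref{mode}, so
\[
O\T\xi^N_t=a_t+\sum_{s<t}B_{ts}\,O\T\zeta^N_s,\qquad
B_{ts}=\mathcal G_{ts}(\Lambda)-R_{ts}I .
\]
The vectors $a_t$ are deterministic. By \eqref{init}, their inner products
converge to those of the $L^2(n_0)$ components of $U_t$. The matrices $B_{ts}$
are bounded, $\tr B_{ts}\to0$, and normality gives
$\tr B_{ts}\T B_{t's'}\to\int\overline{(\mathcal G_{ts}-R_{ts})}
(\mathcal G_{t's'}-R_{t's'})\,d\nu$.

Write $v\approx v'$ if $\|v-v'\|\to0$ in probability. We reveal $O$ one vector at
a time. Given finitely many revealed pairs $(v_j,Ov_j)$, the matrix $O$ is Haar
distributed between the two orthogonal complements. Suppose that the $v_j$ are
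asymptotically orthonormal, and that a known vector $v$ is asymptotically
orthogonal to them, with $\|v\|\to\sigma$. If $\sigma>0$, we reveal $Ov/\sigma$.
On an enlarged probability space this gives $Ov\approx\sigma g$, where $g$ is a
standard Gaussian vector independent of the past. If $\sigma=0$, the same relation
holds with nothing revealed. The same applies to $O\T$.

We claim by induction that $\xi^N_s\approx\hat\xi_s$ and
$O\T\zeta^N_s\approx\hat\zeta_s$, for known arrays with independent centered
Gaussian rows, of covariances $\E\xi_s\xi_{s'}$ and $\E\zeta_s\zeta_{s'}$. We also
claim that each revealed pair is, up to $\approx$, a fixed linear combination of
the pairs $(O\T\xi^N_s,\xi^N_s)$ and $(O\T\zeta^N_s,\zeta^N_s)$ treated so far.

Assume this for $s<t$. The vector $V_t=a_t+\sum_sB_{ts}\hat\zeta_s\approx O\T\xi^N_t$
is known. The law of large numbers for Gaussian linear and quadratic forms gives
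$\langle V_t,\hat\zeta_s\rangle\to0$ for $s<t$, and
$\langle V_t,V_s\rangle\to\E\xi_t\xi_s$ for $s\le t$. Subtract from $V_t$ the
combination of earlier $V_s$ given by the regression of $\xi_t$ on its past. The
remainder is asymptotically orthogonal to every revealed vector. Applying $O$ to
it supplies the Gaussian innovation of $\hat\xi_t$.

Next, $\zeta_t(\hat\xi)\approx\zeta^N_t$ is known. By \eqref{orth} and the law of
large numbers, it is asymptotically orthogonal to $\hat\xi_s$ for $s\le t$, and
its inner product with $\zeta_s(\hat\xi)$ tends to $\E\zeta_t\zeta_s$. The same
step with $O\T$ constructs $\hat\zeta_t$. This closes the induction. Hence
$u^N\approx u(\hat\xi)$, whose rows are independent copies of $u$. $\blacksquare$

\section{Estimates up to the Kinetic Time}

Let $m_*=1+\max_{\tau\le T}n_\tau(\Omega)$. Let $t_\eps$ be the first time at
which $Q_{tt}>m_*$ or $t\ge T/\eps^2$. In this section and the next, all times
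are below $t_\eps$, and error terms are uniform in them. Define strictly lower
triangular kernels $R^0_{ts}=\eta R_0(t-s)$ and $R^{0,\psi}_{ts}=\eta R_0^\psi(t-s)$,
and put
\begin{equation}\label{S}
S[Q]_{ts}=\Big(3c_3Q_{tt}+2c_2^2\sum_rR^0_{tr}Q_{rr}\Big)\delta_{ts}
+4c_2^2R^0_{ts}Q_{ts}.
\end{equation}

\head{Lemma 4} As $\eps\to0$:

(a) $\|R-R^0\|_*+\|R^\psi-R^{0,\psi}\|_*=O(\eps^{2\alpha})$ for each $\psi$.

(b) $\|u_t\|_{L^k}\le C\sqrt k$ for all $k\ge1$. In each $L^k$ we have
$u_t=\xi_t+O(\eps)$ and $\zeta_t=\eps c_2\xi_t^2+O(\eps^2)$.

(c) $\|\Sigma-\eps^2S[Q]\|_*=o(\eps^2)$.

(d) $\|W_t\|\le C$, the stable part of $W_t$ is $O(\eps)$, and
$\|W_{t+h}-e^{hL_z}W_t\|\le C\eps h$.

\head{Proof} Since $|Q_{ts}|\le m_*$, there is a constant $B$ with
$\|S[Q]\|_*\le B-1$. Assume that the rows of $\Sigma$ before $t$ have norm at most
$B\eps^2$. We prove (a)--(c) through time $t$, with bounds independent of $t$.
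For small $\eps$, part (c) then closes the induction.

For (a), let $\mathcal W^0_{ts}=\eta e^{(t-s)L_z}\mathbf e$ for $s<t$, and
$\mathcal G^0=(\mathcal W^0)_1$. Then
\[
\mathcal W=\sum_{k\ge0}\mathcal W^0\big[(\eps^2\gamma+\Sigma)\mathcal G^0\big]^k .
\]
The term $k=0$ gives $R^0$ and $R^{0,\psi}$. In term $k$, fix all the times, and
let $r$ be the sum of the lags of the $k+1$ free factors. The entries of $\Sigma$
do not depend on $z$. Expand each free factor into its two branches and apply
\eqref{disp}, or use exponential decay for stable $z$. The $\nu$-integral of the
free factors and the powers of $\gamma$ is then at most
$(C\eta)^{k+1}(1+r)^{-1-\alpha}$. At most $(r/\eta)^k/k!$ choices of the free lags
have sum $r$. For $k\ge1$, term $k$ therefore has norm at most
\[
C\big(C(1+B)\eps^2\big)^k\,\eta\sum_{r\le T/\eps^2}\frac{r^k}{k!}(1+r)^{-1-\alpha}
\le\eps^{2\alpha}\,\frac{C_B^{\,k}}{k!}.
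\]
Summing over $k$ proves (a). In particular $\|R\|_*\le r_*$.

For (b), let $F$ be the diagonal kernel with entries $F_t=\tilde f'(\eps u_t)$.
The Jacobian $J=\partial u/\partial\xi$ satisfies $J=I+R(F-\Sigma)J$. Through time
$t$ this involves only earlier rows of $\Sigma$, because $R$ is strictly lower
triangular. We have $r_*(\sup|\tilde f'|+B\eps^2)\le1/2$. The Neumann series of
the majorants therefore gives a deterministic sequence $j\ge0$, of sum at most
$2$, with
\[
|J_{ts}|\le j(t-s),\qquad |u|\le j*|\xi| .
\]
Since $\E\xi_s^2\le Q_{ss}\le m_*$, the moment bound follows. For $s<t$, Taylor's
formula gives $\zeta_s=\eps c_2u_s^2+O(\eps^2)$. Hence $u-\xi=R\zeta=O(\eps)$
through time $t$. The expansion of $\zeta_t$ itself follows once (c) is known.

For (c), use $F_s=2\eps c_2u_s+3\eps^2c_3u_s^2+O(\eps^3|u_s|^3)$ and
\[
\Sigma=\E[FJ]=\E F+\E[FRF]-\E[FR\Sigma J]+\E[FRFR(F-\Sigma)J].
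\]
By H\"older's inequality and the bound on $J$, the last two terms have norm
$O(\eps^3)$. Also $\E F_tF_s=4\eps^2c_2^2Q_{ts}+O(\eps^3)$, and
$\E u_t=(R\,\E\zeta)_t=\eps c_2\sum_rR_{tr}Q_{rr}+O(\eps^2)$. Together with (a)
this gives (c).

For (d), consider \eqref{mode} with any kernel of norm $O(\eps^2)$ and any initial
value. Let $\zeta$ be constant in $z$, with values in any Hilbert space, and add
an arbitrary forcing $g$. We claim that
\begin{equation}\label{kato}
\|W_t\|\le C\Big[\|W_0\|+\Big(\eta\sum_{s<t}\|\zeta_s\|^2\Big)^{1/2}
+\eta\sum_{s<t}\|g_s\|\Big].
\end{equation}
This is a smoothing estimate of Kato's type \cite{Kato}. When $\Sigma=\gamma=0$,
Parseval's identity bounds the squared norm of the critical part of the response
to $\zeta$ by
\[
\int p(\omega)\Big\|\eta\sum_{s<t}e^{-i\omega s}\zeta_s\Big\|^2d\omega
\le2\pi\|p\|_\infty\,\eta\sum_{s<t}\|\zeta_s\|^2 .
\]
The stable part is bounded by Cauchy--Schwarz. Restoring $\Sigma$ and $\gamma$
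costs a factor $e^{CT}$, by Gronwall's inequality. This proves \eqref{kato}. Since
$\zeta=O(\eps)$, we get $\|W_t\|\le C$. The bracket in \eqref{mode} is then
$O(\eps)$, which gives the other two claims. $\blacksquare$

\section{Reduced Dynamics}

The kernel $S[Q]$ could oscillate in time and couple different frequencies. We
first show that it does not.

\head{Lemma 5} $Q_{t+h,s+h}-Q_{ts}\to0$, uniformly in $t$, $s$ and bounded $h$.

\head{Proof} For a square matrix $A$ indexed by time, let $[A]$ be the infimum of
$\sup_s\|a_s\|\sup_s\|b_s\|$ over all Hilbert space factorizations
$A_{ss'}=\langle a_s,b_{s'}\rangle$. This is the Schur multiplier norm
\cite{Pisier}. It bounds the entries, and tensor products show that it is
submultiplicative for entrywise multiplication.

Let $\mathcal K(\Sigma)$ be the Gram matrix of the $L^2(n_0)$ component of $U$,
and let $\mathcal T_\Sigma A=\int\bar{\mathcal G}A\mathcal G\T d\nu$. Then
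$Q=\mathcal K(\Sigma)+\mathcal T_\Sigma(\E\zeta\zeta\T)$. If $A$ is supported on a
product $I\times I'$ of time intervals, \eqref{kato} gives
\begin{equation}\label{TA}
[\mathcal T_\Sigma A]\le C\sqrt{|I|\,|I'|}\,[A].
\end{equation}
By Lemma 4(b) and \eqref{kato}, replacing $\zeta$ by $\eps c_2\xi^2$ changes $U$ by
$O(\eps)$. Also $[Q-\E\xi\xi\T]=O(\eps^2)$. Wick's formula then gives, in this norm,
\begin{equation}\label{closed}
Q=\mathcal K(\Sigma)+\eps^2\mathcal T_\Sigma D[Q]+O(\eps),\qquad
D[Q]_{ss'}=c_2^2\big(2Q_{ss'}^2+Q_{ss}Q_{s's'}\big).
\end{equation}

Let $h\ge0$, and let primes denote objects shifted by $h$ and restricted to
nonnegative times. The curve $W'$ starts within $O(\eps)$ of $e^{i\omega h}W_0$.
It solves \eqref{mode} with $\Sigma'$, $\zeta'$ and an extra forcing that comes
from the memory of $[0,h)$. That forcing has $\eta\sum_s\|g_s\|\le Ch\|\Sigma\|_*$.
The phase $e^{i\omega h}$ does not change Gram matrices. So \eqref{closed} also
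holds for $Q'$ and $\Sigma'$.

Let $\Delta_t$ be the norm $[Q'-Q]$ on $[0,t]^2$. By \eqref{S} and Lemmas 2 and 4(c),
\[
\sum_s|\Sigma'_{ts}-\Sigma_{ts}|\le C\eps^2\big(\Delta_t+(1+t)^{-1-\alpha}+o(1)\big).
\]
The main term of \eqref{closed} is the Gram matrix of a bounded solution of
\eqref{mode}. By \eqref{kato}, replacing $\Sigma'$ by $\Sigma$ in it costs at most
$C\eps^2\eta\sum_{s<t}\Delta_s+o(1)$ on $[0,t]^2$. On the same square,
$[D[Q']-D[Q]]\le C\Delta_t$.

Now take $0\le t_2-t_1\le\theta/\eps^2$ with $\theta\le1$. Split $[0,t_2]^2$ into
$[0,t_1]^2$ and two strips, and apply \eqref{TA} to each piece. We obtain
\[
\Delta_{t_2}\le C\Delta_{t_1}+C\sqrt\theta\,\Delta_{t_2}+o(1).
\]
Fix $\theta$ with $C\sqrt\theta\le1/2$. Since $\Delta_0=O(\eps)$, a bounded number
of steps gives $\Delta_t=o(1)$ throughout. $\blacksquare$

\head{Proposition 6} For small $\eps$ we have $t_\eps\ge T/\eps^2$, and
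$Q_{t,t+r}-\hat n_{\eps^2t}(r)\to0$ uniformly in $t$ and bounded $r$.

\head{Proof} Lemma 4(d) gives $t_\eps\ge c/\eps$. Let $U_t^\pm=(P_\pm W_t)_1$ on
the critical part. Define even positive measures $n^\eps_t$ on $\Omega$ by
\[
\int\psi\,dn^\eps_t=\sum_\pm\langle U_t^\pm,\psi(\omega_\pm)U_t^\pm\rangle,
\qquad\text{so that}\qquad
\langle W_t,\Pi^\psi W_t\rangle=\int\frac\psi w\,dn^\eps_t .
\]
Their masses are bounded, and $n^\eps_0=n_0$. For bounded $h$ of either sign,
Lemma 4(d) gives $U^\pm_{t+h}=e^{i\omega_\pm h}U^\pm_t+O(\eps)$. Average over $h$
in an interval of length $h_0$ with an endpoint at $0$. Since
$\omega_+-\omega_-\ge2$, the products of different branches nearly cancel:
\begin{equation}\label{avg}
\operatorname{avg}_h\big\langle(\Pi^\psi W_{t+h})_1,U_{t+h+r}\big\rangle
=\int\psi e^{i\omega r}dn^\eps_t+O(1/h_0)+o(1).
\end{equation}
Take $\psi=1$, use Lemma 5, and let $h_0\to\infty$ after $\eps\to0$. For bounded
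$r$ this gives
\begin{equation}\label{Qn}
Q_{t,t+r}=\hat n^\eps_t(r)+o(1).
\end{equation}

On the critical part, $e^{\eta L_z}$ is unitary and commutes with $\Pi^\psi$. By
\eqref{mode}, the increment of $\int(\psi/w)\,dn^\eps_t$ over one step, divided by
$\eta$, is
\begin{equation}\label{rate}
2\Real\big\langle(\Pi^\psi W_t)_1,\eps^2\gamma U_t+(\Sigma U)_t\big\rangle
+2\Real\sum_sR^\psi_{ts}\,\E\zeta_s\zeta_t+O(\eta).
\end{equation}
This is $O(\eps^2)$ by Lemma 4, so the times $t\le1/\eps$ can be ignored. At later
times we use Lemma 4 to replace $R^\psi$, $\Sigma$ and $\E\zeta\zeta\T$ by
$R^{0,\psi}$, $\eps^2S[Q]$ and $\eps^2D[Q]$. By Lemma 2, large lags contribute
uniformly little, so we may insert \eqref{Qn}. Write $n=n^\eps_t$. Up to
$o(\eps^2)$, the second term of \eqref{rate} is
\[
2\eps^2c_2^2\Real\int_0^\infty R_0^\psi(r)\big(2\hat n(r)^2+m^2\big)dr
=2\eps^2\beta\int\psi\,p\,d(n*n),
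\]
by \eqref{FT} and $p(0)=0$.

In the first term, the sum $\sum_rR^0_{tr}Q_{rr}$ in \eqref{S} equals
$m\int_0^\infty R_0+o(1)$, and this integral vanishes by \eqref{FT}. The remaining
coefficients are asymptotically constant on windows of length $h_0$. By
\eqref{avg}, the window average of the first term is, up to
$\eps^2(O(1/h_0)+o(1))$,
\[
2\eps^2\int\psi\Big[\gamma+3c_3m
+4c_2^2\int_0^\infty R_0(r)\hat n(r)\cos\omega r\,dr\Big]dn .
\]
By \eqref{FT}, the inner integral is $\pi(p+q)*n$.

Thus $\tau\mapsto n^\eps_{\tau/\eps^2}$ satisfies the integrated weak form of
\eqref{kin} up to $o(1)$. Interpolated linearly and stopped at $t_\eps$, these
curves are weakly equicontinuous. Every limit solves \eqref{kin} up to the limit
of $\eps^2t_\eps$, and so equals $n_\tau$ there. With \eqref{Qn}, this proves the
convergence for $t<t_\eps$. In particular $Q_{tt}\le m_*-1+o(1)$ there. One more
step changes $Q_{tt}$ by $O(\eta)$, so $t_\eps\ge T/\eps^2$. $\blacksquare$

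\section{Removing the Cutoff}\label{sec:cut}

At fixed $\eps$, a fraction $e^{-c/\eps^2}$ of the units may leave $[-K,K]$.
Gronwall's inequality would amplify their effect by $e^{CT/\eps^2}$, which is too
much unless $T$ is small. We use instead that a sparse set of units is almost
decoupled from itself. Time is continuous again.

\head{Lemma 7} There is $c>0$ such that, for small $\eps$,
$\sup_{t\le T/\eps^2}\|x-\tilde x\|\le e^{-c/\eps^2}$ with probability tending to
one as $N\to\infty$.

\head{Proof} All the statements below hold with probability tending to one. Let
$\mathcal L$ be the linear part of \eqref{net}, and let $G(t)$ be the upper left
block of $e^{t\mathcal L}$. The symmetric part of $\mathcal L$ is at most
$C\eps^2$.

\textit{A bounded approximate solution.} Since $\tilde f$ is bounded, $\tilde x$
and its first two derivatives have norm $O(\eps^{-2})$. Fix $a>0$ and put
$\chi=(|\tilde x|-a/2)_+$. Lemma 3, Lemma 4(b) and the error bound for
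\eqref{euler} give $\sup_t\|\chi\|\le e^{-c(a)/\eps^2}$. Moreover
\[
\|\sup_t\chi\|^2\le\|\chi(0)\|^2+2\int\|\chi\|\,\|\dot{\tilde x}\|\,dt .
\]
So the set $B_a=\{i:\sup_t|\tilde x_i|>a\}$ has density at most $e^{-c(a)/\eps^2}$,
with a smaller $c(a)$.

Let $B=B_{K/2}$. Then $1_B\tilde x$ is exponentially small, uniformly in time. So
is $1_B\dot{\tilde x}$, by interpolation with the second derivative. Put
$\hat x=1_{B^c}\tilde x$. Then $|\hat x_i|\le K/2$, and $(\hat x,\tilde y)$ solves
\eqref{net} up to an exponentially small error. Therefore
$\mathbf v=(v,y-\tilde y)$, with $v=x-\hat x$, satisfies
\begin{equation}\label{veq}
\dot{\mathbf v}=\mathcal L\mathbf v+\mathbf e g+\mathbf r,\qquad g=f(x)-f(\hat x),
\qquad\|\mathbf r\|,\ \|\mathbf v(0)\|\le\Delta:=e^{-c_0/\eps^2}.
\end{equation}
If $|x_i|>K$, then $v_i$ has the sign of $x_i$ and $|v_i|\ge K/2$. Assumption A
thus gives $\sign(v_i)g_i\le C\min(|v_i|,1)$ in all cases. Hence, for any set $S$
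of units,
\begin{equation}\label{energy}
\frac d{dt}\|\mathbf v\|\le C\eps^2\|\mathbf v\|+C\|1_S\min(|v|,1)\|
+\|1_{S^c}g\|+\Delta .
\end{equation}

\textit{One time window.} Fix $\ell\ge1$. Let $I$ be an interval of length at most
$\ell$ that starts at $t_0$, and suppose that
$H=\|\mathbf v(t_0)\|+\Delta\le\sqrt\Delta$. We claim that for $\eps<\eps_0(\ell)$,
\begin{equation}\label{window}
\sup_I\|\mathbf v\|+\Delta\le C\ell^3H,\qquad\text{with $C$ independent of $\ell$.}
\end{equation}
Taking all the units for $S$ in \eqref{energy} gives
$\sup_I\|\mathbf v\|\le e^{C\ell}H$. Integrating the inequality for each $|v_i|$
then gives $\|\sup_I|v|\|\le e^{C\ell}H$, with a larger $C$. With this $C$, choose
$a=e^{-C\ell}$ and $S=B_a\cup\{i:\sup_I|v_i|>a\}$. The density of $S$ tends to zero
with $\eps$. Outside $S$ we have $|g_i|\le Ca|v_i|$, so $\|1_{S^c}g\|\le CH$.

Let $Y(t)=1_S(G(t)-R_0(t)I)1_S$. As $\eps\to0$, the operator norms of $Y$, $Y'$ and
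$Y''$ tend to zero uniformly on $[0,\ell]$, and uniformly over such sets $S$. To
see this, recall that on each component of the orthogonal group, a function that
is $1$-Lipschitz for the Hilbert--Schmidt norm deviates from its mean by $\theta$
with probability at most $2e^{-cN\theta^2}$ \cite{Meckes}. Apply this to
$v_1\T OAO\T v_2$, where $A$ is bounded and $v_1,v_2$ are Euclidean unit vectors.
The mean is $(\tr A)\,v_1\T v_2$. For small $s$, we can take a union bound over
the $\binom N{sN}9^{2sN}$ pairs in $1/4$-nets of the unit spheres of all sets of
$sN$ units. We do this for $G$, $G'$ and $G''$ on a finite grid of times. Their
traces tend to $R_0$, $R_0'$ and $R_0''$, and equicontinuity covers the other times.

Put $k=1_S(v-R_0*g)$, where convolutions start at $t_0$. By Duhamel's formula, $k$
is the sum of $Y*g$ and of terms coming from $\mathbf v(t_0)$, $\mathbf r$ and
$1_{S^c}g$. These last terms and their time derivatives have norm at most $C\ell H$.
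In $Y*g$ and in its derivative $Y'*g$, substitute
$g=\dot v-(\mathcal L\mathbf v+\mathbf r)_1$ and integrate $\dot v$ by parts. Both
are then at most $o(1)e^{C\ell}H$. So $k^*=\sup_I|k|$ satisfies
$\|k^*\|\le C\ell^2H$.

For $i\in S$ we have $v_i=k_i+R_0*g_i$. As long as $|v_i|\le K/2$, we also have
$|g_i|\le|v_i|/(4r_*)$. If $k_i^*<K/4$, continuity therefore gives
$\sup_I|v_i|\le2k_i^*$. Whether or not $k_i^*<K/4$, it follows that
$\min(|v_i|,1)\le Ck_i^*$. Inserting this in \eqref{energy} proves \eqref{window}.

\textit{All windows.} Choose $\ell$ so that $T\ell^{-1}\log(C\ell^3)<c_0/4$.
Iterating \eqref{window} over at most $1+T/(\ell\eps^2)$ windows keeps
$\|\mathbf v\|+\Delta$ below $\sqrt\Delta$. $\blacksquare$

\head{Proof of Theorem 1} By Lemmas 7 and 3, the empirical law of $x/\eps$ is
uniformly close to the law of $u$ at the nearest grid times. By Lemma 4(b), $u$ is
within $O(\eps)$ in $L^2$ of the Gaussian process $\xi$. By Proposition 6, the
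covariance of $(\xi_{t+s_j})_j$ is uniformly close to that of $\Psi[n_{\eps^2t}]$.
$\blacksquare$

\section{Antisymmetric Gaussian Connectivity}\label{sec:gauss}

Let $M_a$ be antisymmetric, with independent $\mathcal N(0,1/N)$ entries above the
diagonal. This is the base matrix of \cite{MHM}. We keep all of its modes critical
and take $M=M_a+\eps^2\gamma(M_a)$. For example, $\gamma=1-\lambda^2$ gives
$M=M_a+\eps^2(I+M_a^2)$. By orthogonal invariance, Theorem 1 applies conditionally
on the eigenvalues, with
\[
q=0,\qquad p(\omega)=\frac1{2\pi}\sqrt{4-\lambda(\omega)^2}\quad\text{on the band }
\mathcal B=\{\sqrt2-1\le|\omega|\le\sqrt2+1\}.
\]
Independent $\mathcal N(0,\eps^2)$ initial coordinates give $n_0=p\,d\omega$. Any
even $n_0$ on $\mathcal B$ can be obtained by exciting one branch for each
eigenvalue. Equation \eqref{kin} becomes
\begin{equation}\label{kin2}
\partial_\tau n=2w\big(gn+\beta p\,(n*n)\big),\qquad g=\gamma+3c_3m+2\beta\,p*n .
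\end{equation}
We assume $c_3<0$. We call a solution \textit{broad} if $n_0$ is a density on
$\mathcal B$ with $n_0\ge Ap$ for some $A>0$. A broad solution remains a density,
positive inside the band. Every point of $\mathcal B$ is a sum of two interior
points, so $\kappa=4\pi\min_{\mathcal B}p*p$ is positive.

\head{Proposition 8} (a) If $2c_2^2<|c_3|$, all solutions on $\mathcal B$ are
global and bounded. If also $\gamma=0$ and $n_0\ne0$, then $m$ lies between two
positive multiples of $1/(1+\tau)$.

(b) If $\kappa c_2^2>3|c_3|$ and $\gamma\ge0$ is constant, every broad solution
blows up in finite time. For constant $\gamma<0$, the same holds when $A/|\gamma|$
is large enough.

\head{Proof} The energy $E=\int(2w)^{-1}dn$ is comparable to $m$. Since
$p\le1/\pi$,
\begin{equation}\label{En}
\dot E=\int\gamma\,dn+3c_3m^2+3\beta\int p\,d(n*n),\qquad
0\le3\beta\int p\,d(n*n)\le6c_2^2m^2 .
\end{equation}
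This gives (a). For (b), note that $\int p=\int p/(2w)=1$. The entropy
$\mathcal S=\int\frac p{2w}\log\frac np$ starts at or above $\log A$, and Jensen's
inequality gives $\mathcal S\le\log E$. Dropping the last term of \eqref{kin2},
\[
\dot{\mathcal S}\ge\int pg\ge\gamma+(\kappa c_2^2-3|c_3|)m\ge\gamma+ce^{\mathcal S}.
\]
This forces blow-up when $\gamma+cA>0$. $\blacksquare$

\smallskip
In case (b), Theorem 1 shows that for small $\eps$ and large $N$ the network
exceeds any given multiple of its initial amplitude before time $\tau_*/\eps^2$.
An isolated unit, by contrast, has a supercritical Hopf bifurcation for every
$c_2$.

We now turn to weak quadratic terms. A periodic or quasiperiodic covariance has a
purely atomic spectrum.

\head{Theorem 9} Suppose that $\gamma(0)=\max_{|\lambda|\le2}\gamma(\lambda)>0$.

(a) If $c_2=0$ and the maximum is attained only at $\lambda=0$, every broad
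solution converges weakly to $\frac{\gamma(0)}{6|c_3|}(\delta_1+\delta_{-1})$.

(b) If $0<2c_2^2<|c_3|$, no broad solution converges weakly to a purely atomic
measure or to zero. Moreover, \eqref{kin2} has a stationary solution with a
nonzero continuous part.

\smallskip
The mechanism in (b) is a sideband instability, akin to the decay instability of
resonant triads \cite{Hasselmann}. A sideband can occupy either factor of $n*n$,
so it is fed twice as strongly as the line beside it. We detect this with a
logarithmic functional of the type used by Donsker and Varadhan \cite{DV}.

\head{Proof} (a) Let $V=\int\gamma\,dn+\frac32c_3m^2$. Then
$\dot V=\int2wg^2dn\ge0$. Both $V$ and $\ddot V$ are bounded, so $V$ converges and
$\dot V\to0$. At any limit point, $g=0$ on the support of $n$, and so
$V=\frac32|c_3|m^2$. Hence $m$ has a limit $m_\infty$. If $3|c_3|m_\infty<\gamma(0)$,
the mass near $\omega=1$ grows exponentially, which is impossible. So every limit
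point is nonzero and supported where $\gamma=3|c_3|m_\infty\ge\gamma(0)$, that is,
at $\omega=\pm1$.

(b) \textit{An inequality for limits.} Let $v\ge0$ be a bounded function supported
in a symmetric compact set $U$ in the interior of $\mathcal B$. Put
$v^\star(\omega)=\int v(\omega')v(\omega'-\omega)d\omega'$ and
\[
I_v(n)=\int\frac gp\,v^2d\omega+2\beta\int_{U^c}v^\star dn .
\]
Since $v^\star$ is continuous and $U^c$ is open, $I_v$ is weakly lower
semicontinuous. Let a superscript $a$ denote the density of the absolutely
continuous part, and suppose that $n^a>0$ almost everywhere on $\mathcal B$. We
have $(n*n)^a\ge2(1_Un^a)*(1_{U^c}n)$. Pair the opposite points of the even measure
$1_{U^c}n$, and use
\[
v(\omega)^2\frac{n^a(\omega')}{n^a(\omega)}+v(\omega')^2\frac{n^a(\omega)}{n^a(\omega')}
\ge2v(\omega)v(\omega'),\qquad\omega,\omega'\in U .
\]
This gives
\begin{equation}\label{DV}
\int\frac{v^2}{p\,n^a}\big(gn^a+\beta p\,(n*n)^a\big)d\omega\ge I_v(n).
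\end{equation}
Along a broad solution, the left side is the derivative of
$\int\frac{v^2}{2wp}\log n$, which is initially finite and is bounded above. If the
solution converges to $n$, it follows that
\begin{equation}\label{star}
n\text{ is stationary, and }I_v(n)\le0\text{ for all }v\text{ and }U .
\end{equation}

\textit{Existence of a measure satisfying \eqref{star}.} Fix $0<\theta<1$. Consider
the weakly compact convex set of even positive measures on $\mathcal B$ with
$E\le E_*$. By \eqref{En}, if $E_*$ is large and $s>0$ is small, independently of
$\theta$, the map $n\mapsto n+s(\Phi[f](n)+2\theta wp)$ sends this set into itself.
By the Schauder--Tychonoff theorem it has a fixed point. That measure satisfies
$gn^a+\beta p(n*n)^a=-\theta p$. So $n^a>0$ almost everywhere, and \eqref{DV} gives
$I_v\le0$. Any limit point as $\theta\to0$ satisfies \eqref{star}.

\textit{No atomic measure satisfies \eqref{star}.} Suppose that $n$ does, and is
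purely atomic or zero. Take finitely many distinct interior points $\omega_j$ and
numbers $v_j\ge0$. Use $v=r^{-1/2}\sum_jv_j1_{[\omega_j+r,\omega_j+2r]}$, and let
$U$ be the union of these intervals and their reflections. For small $r$, the set
$U$ contains none of the points $\omega_j-\omega_k$. Letting $r\to0$, we get
\begin{equation}\label{disc}
\sum_j\frac{g(\omega_j)}{p(\omega_j)}v_j^2
+2\beta\sum_{j,k}v_jv_k\,n(\{\omega_j-\omega_k\})\le0 .
\end{equation}
In particular $g\le0$ on $\mathcal B$.

We show that no sum of two atoms is an interior point. First let $\omega_e$ be an
atom at an edge of $\mathcal B$. Stationarity gives $g(\omega_e)=0$. For each
$\omega'$, the ratio $(p(\omega'+h)-p(\omega'))/|h|^{1/2}$ has a nonnegative lower
limit as $h\to0$, since $p\ge0$ and $p$ is smooth where it is positive. These
ratios are uniformly bounded. Also $p$ vanishes like a square root at $\omega_e$.
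Fatou's lemma therefore gives $\liminf g(\omega)/p(\omega)\ge0$ as
$\omega\to\omega_e$ from the interior. Suppose that $\omega_e+\omega'$ were interior
for some atom $\omega'$. Apply \eqref{disc} to $\omega$ and $\omega+\omega'$, with
weights $v_1$ and $1$. Letting $\omega\to\omega_e$ and then $v_1\to\infty$ gives a
contradiction. So edge atoms take part in no sum that is interior.

Now list the interior atoms $\omega_j$, with masses $n_j$. Stationarity says that
\[
\frac{g(\omega_j)}{p(\omega_j)}\,n_j=-\beta\sum_kn_k\,n(\{\omega_j-\omega_k\}).
\]
Use \eqref{disc} with $v_j=n_j$ on longer and longer initial segments of the list.
The series converge, and we obtain
\[
(2-1)\,\beta\sum_{j,k}n_jn_k\,n(\{\omega_j-\omega_k\})\le0 .
\]
So no interior atom is a sum of two atoms. By stationarity, however, any interior
sum of two atoms is itself an atom. Hence there is no such sum.

It follows that $p\,(n*n)=0$, and that both $g$ and $p*n$ vanish at every atom. If
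$n=0$, then $g(1)=\gamma(0)>0$, a contradiction. Otherwise take an atom
$\omega_0>0$. From $g(\omega_0)=0$ we get $3c_3m\ge-\gamma(0)$. For small $h>0$,
\[
0\ge g(1-h)\ge-Ch+2\beta\,n(\{\omega_0\})\big[p(1-h+\omega_0)+p(1-h-\omega_0)\big].
\]
If $\omega_0<\sqrt2$, the point $1+\omega_0$ is interior. If $\omega_0>\sqrt2$, the
point $1-\omega_0$ is interior. If $\omega_0=\sqrt2$, then $1-h+\omega_0$ lies at
distance $h$ inside an edge. In each case the bracket is at least $c\sqrt h$, which
is a contradiction. Both claims in (b) follow. $\blacksquare$

\section{Conclusion}

The reduction and lift operators of \cite{MHM} have counterparts when the center
manifold is as large as the network. The reduction is the kinetic equation
\eqref{kin}, and the lift is the Gaussian process with the resulting spectrum.
Under Assumptions A--C, they describe the network for the whole lifespan of the
kinetic solution. They depend on the units only through $c_2^2$ and $c_3$, and on
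the connectivity only through $p$, $q$ and $\gamma$.

The role of the even nonlinearity depends on how many modes are critical. When
their density is zero, it only changes the growth rates of the frequencies that are
present. When their density is positive, it also creates new frequencies. In the
antisymmetric Gaussian network, under the hypotheses of Theorem 9, this keeps a
broad spectrum from converging to lines.

Several questions remain open. We have taken $N\to\infty$ before $\eps\to0$, and
have not estimated how large $N$ must be. Theorem 9 concerns the kinetic equation,
and so describes the network only on fixed multiples of $\eps^{-2}$. We have not
shown that broad solutions converge, or that the stationary spectrum of
Theorem 9(b) is unique. Non-normal connectivity, and coherent excitation of the two
branches, are also outside our assumptions.

\end{document}
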